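# Balanced Implicit Iteration Schemes for Equilibrium and Fixed Point Problems: Equivalence with Averaged Iteration and the Possible Sets of Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the implicit scheme of Ceng, Schaible and Yao for an equilibrium problem and finitely many nonexpansive mappings with a common solution in a Hilbert space. The steps are bounded, the resolvent parameters stay away from zero, and the perturbation is summable. The scheme is called balanced if the cumulative weights of its operators stay at bounded distance from the ray through a positive probability vector $w$; for independent random parameters, this is required only in expectation. We prove that a balanced scheme converges strongly from all initial data (almost surely, if it is random) if and only if the Krasnoselskii iterates of the single $w$-averaged mapping do. In a separable space, the vectors $w$ with this property form a $G_\delta$ set, and every $G_\delta$ set occurs. For instance, there is a problem for which the scheme with constant parameter $\alpha$ converges strongly from all initial data exactly when $\alpha$ is irrational. Both directions of the equivalence can fail if the distance from the ray is allowed to grow, however slowly.

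**Keywords** Implicit iteration scheme · Equilibrium problem · Finitely many nonexpansive mappings · Strong convergence · Asymptotic equivalence · Random products

## 1 Introduction and Preliminaries

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem associated with $\Phi:C\times C\to\mathbb R$ asks for a point of
$$EP(\Phi)=\{x\in C:\ \Phi(x,y)\ge0\ \text{ for all } y\in C\}.$$
We impose the usual conditions for $x,y,z\in C$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

By [1, 2], for $r>0$ and $x\in H$ exactly one point $z=S_rx\in C$ satisfies
$$\Phi(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
The mapping $S_r$ is firmly nonexpansive and $\operatorname{Fix}S_r=EP(\Phi)$.

By a *problem* we mean such a bifunction together with nonexpansive mappings $T_1,\dots,T_N:H\to H$, $N\ge1$, for which
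$$Z=EP(\Phi)\cap\operatorname{Fix}T_1\cap\dots\cap\operatorname{Fix}T_N\ne\emptyset.$$

Xu and Ori [3] proved weak convergence of the implicit iteration $x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_{i_n}x_n$ when $i_n$ runs cyclically through $1,\dots,N$ and $\alpha_n\to0$. They asked which assumptions on the mappings and parameters give strong convergence. Zeng and Yao [4] added a perturbed mapping $F$. Ceng, Schaible and Yao [5] then incorporated the equilibrium problem, arriving at
$$x_n=\alpha_nS_{r_n}x_{n-1}+(1-\alpha_n)\big[T_{i_n}x_n-\lambda_n\mu F(T_{i_n}x_n)\big].\tag{2}$$

**Theorem 1.1** [5, Theorems 2.1–2.3] *Let the order be cyclic, let $F$ be Lipschitzian and strongly monotone, and let $\mu>0$ be sufficiently small. Suppose that $\{\lambda_n\}\subset[0,1)$ is summable, $\liminf r_n>0$, and $\{\alpha_n\}$ lies in a compact subinterval of $(0,1)$. If $x_n-x_{n-1}\to0$, then $\{x_n\}$ converges weakly to a point of $Z$, and strongly when some $T_i$ is semicompact. Strong convergence to a point of $Z$ is equivalent to $d(x_n,Z)\to0$.*

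The last condition refers to the iterates themselves. It does not tell us whether strong convergence is affected by implicitness, by the order of the mappings, or by the values of $\alpha_n$ and $r_n$.

Strong convergence can fail for iterations and flows of this kind; see Genel and Lindenstrauss [6], Baillon [7], Güler [8], Hundal [9] and, recently, Bauschke and Tung [10]. Bauschke, Matoušková and Reich [11] carried Hundal's example over from alternating to averaged projections. Positive results use extra structure, such as oddness [12] or orthogonal projections in quasi-periodic order [13]. For random iterations, see [14].

The closest earlier work is the theory of asymptotic equivalence, which transfers convergence between a flow and its discretization. It was developed by Passty [15], Miyadera and Kobayasi [16], Sugimoto and Koizumi [17], Güler [8], and Contreras and Peypouquet [18]; see the survey [19]. We use its basic idea of restarting one evolution from a late point of another. The equivalence theorems known to us require either square summable steps or a single subdifferential operator, so they do not apply to (2).

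Our standing assumptions on (2) are that $I-\mu F$ is nonexpansive (as it is in [5]), that $\{\lambda_n\}\subset[0,1]$ is a fixed summable sequence, and that
$$a\le\alpha_n<1,\qquad a\le r_n\le1/a$$
for a constant $a\in(0,1)$. The order need not be cyclic. The parameters may be random, in which case $r_1,(\alpha_1,i_1),r_2,(\alpha_2,i_2),\dots$ are assumed independent.

Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $\Delta$ be the set of probability vectors with positive entries.

**Definition 1.1** Scheme (2) is *balanced with profile* $w\in\Delta$ if the vectors
$$W_n=\sum_{k=1}^n\mathbb E\Big[r_k\mathbf e_0+\frac{1-\alpha_k}{\alpha_k}\,\mathbf e_{i_k}\Big]$$
stay at bounded distance from the ray $\mathbb R_+w$. An iteration or a flow is *strongly convergent* if, from every initial time and every initial point, it converges in norm to a point of $Z$ (almost surely, if it is random).

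Periodic parameters and independent identically distributed parameters give balanced schemes, provided every mapping is used. Put $T_0=2S_{1/2}-I$, which is nonexpansive with fixed point set $EP(\Phi)$. Write $T_w=\sum_{i=0}^Nw_iT_i$, and define the *convergence set*
$$G=\Big\{w\in\Delta:\ \big(\tfrac12(I+T_w)\big)^nx\ \text{converges strongly for every }x\in H\Big\}.$$
We prove three results.

1. A balanced scheme with profile $w$ is strongly convergent if and only if $w\in G$ (Theorem 2.2). Thus the order, the step sizes and randomization matter only through $w$. The same criterion governs explicit iterations (Theorem 2.1).
2. The convergence sets of problems in separable spaces are exactly the $G_\delta$ subsets of $\Delta$ (Theorem 2.3).
3. The bound in Definition 1.1 cannot be replaced by any bound that tends to infinity, in either direction of the equivalence (Theorem 2.4).

We do not classify individual unbalanced schemes, and the case $\alpha_n\to0$ lies outside our assumptions.

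For the preliminaries, let $T_0,\dots,T_N$, $N\ge0$, be any nonexpansive self-mappings of $H$ with a nonempty common fixed point set $Z$. Define $G$ as above and put $B_i=I-T_i$. A subscript $w$ always denotes the $w$-weighted sum. Nonexpansiveness of $T_i$ is equivalent to
$$2\langle B_ix-B_iy,x-y\rangle\ge\|B_ix-B_iy\|^2.\tag{3}$$
This gives $\operatorname{Fix}T_w=Z$ for $w\in\Delta$. Splitting $z-u=(y-u)+(z-y)$, it also gives the familiar three-point inequality
$$-2\langle B_iy-B_iu,z-u\rangle\le\|z-y\|^2.\tag{4}$$

**Lemma 1.1** [20, Chapter 5] *Suppose that the distance from a sequence, or a curve, to each point of $Z$ is nonincreasing. Then it converges strongly to a point of $Z$ if and only if its distance from $Z$ tends to zero.*

**Definition 1.2** A *process* is an iteration
$$x_n=x_{n-1}-c_nv_n,\qquad v_n=B_{i_n}(x_{n-1}-s_nv_n),$$
where the triples $(i_n,c_n,s_n)$ are independent (possibly deterministic), $\sum\mathbb Ec_n=\infty$, and for a constant $a>0$,
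$$0<c_n\le1+2s_n-a,\qquad s_n\le1/a.\tag{5}$$

The equation for $v$ reads $(1+s)v=x-T_i(x-sv)$. Since $|s|<1+s$, it has a unique solution, which depends continuously on $(x,s)$. Explicit Mann steps have $s=0$, and implicit steps have $s=c$. By (3) and (5),
$$\|x_n-x^*\|^2\le\|x_{n-1}-x^*\|^2-ac_n\|v_n\|^2,\quad\forall x^*\in Z.\tag{6}$$

A *schedule* is a measurable function $w:[0,\infty)\to\overline\Delta$. Its *flow* is the equation $\dot u=-B_{w(t)}u$. The solutions exist for all time, and the distance between two of them is nonincreasing. By (3), for $x^*\in Z$,
$$\mathcal E(u,t_*):=\int_{t_*}^\infty\sum_iw_i\|B_iu\|^2\,dt\le\|u(t_*)-x^*\|^2-\lim_{t\to\infty}\|u(t)-x^*\|^2.\tag{7}$$
The *schedule of a process* equals $\mathbb E[c_n\mathbf e_{i_n}]/\mathbb Ec_n$ on $[t_{n-1},t_n)$, where $t_n=\sum_{k\le n}\mathbb Ec_k$.

Two schedules are *close* if $\int_0^t(w-w')$ is bounded. A schedule is *regular* if there is $\ell$ such that $\int_t^{t+\ell}w_i\ge1$ for all $t$ and $i$. A schedule close to a regular one is regular.

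The next lemma compares one step with the flow. Its error can be charged to either of the two evolutions.

**Lemma 1.2** *Let $(i,c,s)$ be a random triple satisfying (5), let $x\in H$, and let $v=B_i(x-sv)$. Let $u$ solve $\dot u=-\mathbb E[cB_iu]$ on $[0,1]$. Put*
$$E_x=\mathbb E[c\|v\|^2],\qquad E_u=\int_0^1\mathbb E[c\|B_iu(t)\|^2]\,dt.$$
*Then, with $\kappa$ depending only on $a$,*
$$\mathbb E\|x-cv-u(1)\|^2\le\|x-u(0)\|^2+\kappa\min\{E_x,E_u\}.$$

*Proof* The implied constants below depend only on $a$. Put $z(t)=x-t\,\mathbb E[cv]$. By (4),
$$\frac d{dt}\|z-u\|^2=-2\,\mathbb E\big[c\langle B_i(x-sv)-B_iu,z-u\rangle\big]\le\mathbb E\big[c\|sv-t\,\mathbb E[cv]\|^2\big]=O(E_x).$$
Also $\mathbb E\|x-cv-u(1)\|^2\le\|z(1)-u(1)\|^2+\mathbb E\|cv\|^2$. This proves the bound with $E_x$.

For the other bound, put
$$b(t)=B_iu(t),\qquad d(t)=v-b(t),\qquad g(t)=sb(t)+u(t)-u(0),\qquad D=x-u(0).$$
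Let $\bar b,\bar d$ be the integrals of $b,d$ over $[0,1]$. Since $x-sv-u(t)=D-sd-g$, inequalities (3) and (5) give
$$2\langle d,D\rangle\ge(1+2s)\|d\|^2+2\langle d,g\rangle\ge\big(c+\tfrac a2\big)\|d\|^2-\tfrac2a\|g\|^2.$$
Hence $2\langle\bar d,D\rangle\ge(c+\frac a2)\|\bar d\|^2-\frac2a\int_0^1\|g\|^2$.

Now $x-cv-u(1)=D-c\bar d-\zeta$, where $\zeta=c\bar b-\mathbb E[c\bar b]$ has mean zero. Moreover,
$$\|c\bar d+\zeta\|^2\le c\big(c+\tfrac a2\big)\|\bar d\|^2+\big(1+\tfrac{2c}a\big)\|\zeta\|^2.$$
Expanding the square, we obtain
$$\mathbb E\|x-cv-u(1)\|^2\le\|D\|^2+\mathbb E\Big[\tfrac{2c}a\int_0^1\|g\|^2+\big(1+\tfrac{2c}a\big)\|\zeta\|^2\Big].$$
Both $\mathbb E\|\zeta\|^2$ and $\|u(t)-u(0)\|^2$ are $O(E_u)$, and therefore so is the last expectation. □

**Lemma 1.3** *Let $w,w'$ be close regular schedules. There is $\kappa$ such that, for every $t_*$, solutions $u,u'$ of their respective flows with $u(t_*)=u'(t_*)$ satisfy*
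$$\sup_{t\ge t_*}\|u(t)-u'(t)\|^2\le\kappa\,\mathcal E(u,t_*).$$
*Consequently, one flow is strongly convergent if and only if the other is.*

*Proof* Choose $L$ and then $\ell$ so that $|\int_s^t(w_i-w_i')|\le L$ and $\int_t^{t+\ell}w_i>L$ for all $s,t,i$. We give each operator its own clock. For $t\ge t_*$, let $\rho_i(t)$ be the least $\rho\ge t_*$ with $\int_{t_*}^\rho w_i=\int_{t_*}^tw_i'$. Then $|\rho_i(t)-t|\le\ell$. Define
$$z(t)=u(t_*)-\sum_i\int_{t_*}^tw_i'(s)B_iu(\rho_i(s))\,ds=u(t_*)-\sum_i\int_{t_*}^{\rho_i(t)}w_i(s)B_iu(s)\,ds.$$
The two expressions agree, as one sees by taking the accumulated $i$th weight as the variable in each integral.

Put $g=\sum_iw_i\|B_iu\|$ on $[t_*,\infty)$ and $g=0$ elsewhere. Put $h(t)=\int_{t-\ell}^{t+\ell}g$. Then $\|z(t)-u(t)\|\le h(t)$ and $\|u(\rho_i(t))-u(t)\|\le h(t)$. By (4),
$$\frac d{dt}\|z-u'\|^2\le\sum_iw_i'(t)\|z(t)-u(\rho_i(t))\|^2\le4h(t)^2.$$
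The estimate follows, because $\int h^2\le4\ell^2\int g^2$, $\sup h^2\le2\ell\int g^2$ and $\int g^2\le\mathcal E(u,t_*)$.

If the flow of $w'$ is strongly convergent, the estimate gives $\lim_td(u(t),Z)^2\le\kappa\,\mathcal E(u,t_*)$ for all large $t_*$. The right side tends to zero by (7), and Lemma 1.1 applies. The converse is symmetric. □

The last lemma tests whether $w$ is near a given compact set by means of a matrix depending linearly on $w$. It uses the standard device of linearizing a polynomial with one variable for each monomial.

**Lemma 1.4** *Let $K\subset\Delta$ be nonempty and compact, and let $0<\varepsilon<1$. There are finite-dimensional Hilbert spaces $Y,V$, a unit vector $e\in Y$ and linear maps $M_0,\dots,M_N:Y\to V$ with the following properties.*

(i) *For each $w\in K$ there is $\chi\in Y$ with*
$$\langle\chi,e\rangle=1,\qquad\|\chi-e\|\le2\varepsilon,\qquad\|M_w\chi\|\le\varepsilon,\qquad\|M_w^*M_w\chi\|\le\varepsilon.$$

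(ii) *If $w\in\Delta$ and $d(w,K)\ge\varepsilon$, then $\|M_wy\|\ge\|y\|$ for all $y\in Y$.*

*Proof* Put $K'=\{w\in\overline\Delta:d(w,K)\ge\varepsilon\}$. By the Weierstrass theorem there is a polynomial $P$ with $|P|\le\varepsilon$ on $K$ and $P\ge3$ on $K'$. Write $P=\sum_{j=0}^na_jP_j$, $n\ge1$, where $P_0=1$ and each further monomial has the form $P_j(w)=w_{i(j)}P_{l(j)}(w)$ with $l(j)<j$.

Give $Y=\mathbb R^{n+1}$ the norm $\|y\|^2=y_0^2+\frac{\varepsilon^2}n\sum_{j\ge1}y_j^2$, and let $e=(1,0,\dots,0)$. For $\Lambda>0$ set
$$Q_wy=\big(y_j-w_{i(j)}y_{l(j)}\big)_{j=1}^n,\qquad M_wy=\Big(\sum_ja_jy_j,\ \Lambda Q_wy\Big)\in V=\mathbb R^{n+1}.$$
Being affine in $w$, this map has the form $\sum w_iM_i$ on $\overline\Delta$. The kernel of $Q_w$ is spanned by $\chi_w=(P_j(w))_j$, and $\|\chi_w-e\|\le\varepsilon$.

If $w\in K'$ and $y$ is a unit vector in this kernel, then $|\sum a_jy_j|\ge3/2$. So $Q_wy$ does not vanish on the compact set of pairs $(w,y)$ with $w\in K'$, $\|y\|=1$ and $|\sum a_jy_j|\le1$. This gives (ii) for large $\Lambda$.

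On $e^\perp$ the map $Q_w$ is triangular with unit diagonal, so its inverse is bounded uniformly in $w$. For $w\in K$, let $\chi$ minimize $\|M_wy\|$ subject to $\langle y,e\rangle=1$. Then $\|M_w\chi\|\le\|M_w\chi_w\|\le\varepsilon$, and optimality gives $M_w^*M_w\chi=\|M_w\chi\|^2e$. Finally, $\|Q_w(\chi-\chi_w)\|\le\varepsilon/\Lambda$. Hence $\|\chi-\chi_w\|\le\varepsilon$ for large $\Lambda$, uniformly on $K$. □

## 2 Convergence Theorems

We begin with the equivalence theorem for general processes and then specialize it to (2).

**Theorem 2.1** *Let $T_0,\dots,T_N$ be nonexpansive self-mappings of $H$ with a common fixed point. Consider a process whose schedule is close to a regular schedule $w$.*

(i) *The process is strongly convergent if and only if the flow of $w$ is.*

(ii) *If $w\in\Delta$ is constant, both properties are equivalent to $w\in G$. If $w\notin G$, then for each $\varepsilon>0$ there is $x_0$ such that the process started from $x_0$ at time zero converges strongly to a point of $Z$ with probability less than $\varepsilon$.*

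*Proof* (i) By Lemma 1.3 it suffices to compare the process with the flow of its own schedule.

Suppose that this flow is strongly convergent, and let $\{x_n\}$ be a run of the process. By (6), $d_\infty=\lim d(x_n,Z)$ exists and $\sum\mathbb E[c_n\|v_n\|^2]<\infty$. Let $u$ be the solution with $u(t_m)=x_m$. Apply Lemma 1.2 to each later step, conditionally on the preceding triples and with $[t_{k-1},t_k]$ rescaled to $[0,1]$. This gives
$$\mathbb E\|x_n-u(t_n)\|^2\le\kappa\sum_{k>m}\mathbb E[c_k\|v_k\|^2],\quad\forall n\ge m.$$
Since $d(u(t_n),Z)\to0$, Fatou's lemma bounds $\mathbb Ed_\infty^2$ by the right side. Letting $m\to\infty$, we get $d_\infty=0$ almost surely, and Lemma 1.1 applies.

If the flow is not strongly convergent, it has a solution $u$ with $d(u(t),Z)\ge\delta>0$ for all $t$. Start the process from $x_m=u(t_m)$. The other bound in Lemma 1.2 gives $\mathbb E\|x_n-u(t_n)\|^2\le\kappa\,\mathcal E(u,t_m)$. By Fatou's lemma,
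$$\mathbb P\big(d(x_n,Z)\to0\big)\le\kappa\delta^{-2}\mathcal E(u,t_m).\tag{8}$$
The right side is less than one for large $m$.

(ii) Iteration of $\frac12(I+T_w)$ is a process for the one-member family $\{T_w\}$, with $c_n=\frac12$ and $s_n=0$. Its flow is $\dot u=-B_wu$, and $\operatorname{Fix}T_w=Z$. So the first assertion follows from (i).

If $w\notin G$, this autonomous flow has a solution $\bar u$ with $d(\bar u(t),Z)\ge2\delta>0$ for all $t$. Let $u^\tau$ follow the schedule of the process, starting from $u^\tau(0)=\bar u(\tau)$. By Lemma 1.3,
$$\sup_{t\ge0}\|u^\tau(t)-\bar u(\tau+t)\|\to0\quad\text{as }\tau\to\infty.$$
Hence $d(u^\tau(t),Z)\ge\delta$ for large $\tau$, and (7) gives $\mathcal E(u^\tau,0)\to0$. Now apply (8) with $m=0$. □

**Theorem 2.2** *Let scheme (2) satisfy the standing assumptions and be balanced with profile $w$. Then it is strongly convergent if and only if the iterates of*
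$$\tfrac12(I+T_w)=w_0S_{1/2}+\sum_{i=1}^Nw_i\frac{I+T_i}2$$
*converge strongly from every point of $H$.*

*Proof* Suppose first that all $\lambda_n$ vanish. Let $z=S_rx$ and $v=(x-z)/r$. By (1), $z=S_{1/2}(z+v/2)$, that is,
$$v=B_0\big(x-(r-\tfrac12)v\big).$$
So $S_r$ is a step with $(i,c,s)=(0,r,r-\frac12)$. The remainder of (2) applies the nonexpansive mapping $U_n=(I+c_nB_{i_n})^{-1}$, where $c_n=(1-\alpha_n)/\alpha_n$. This is a step with $s=c=c_n$. Both steps satisfy (5), so (2) is a process.

The integral of its schedule over the first $n$ pairs of steps is $W_n$, and the steps have bounded length. The schedule is therefore close to the constant $w$, and Theorem 2.1 gives the conclusion.

It remains to show that the perturbation does not affect strong convergence. This part of the argument does not use balance. Since $I-\lambda_n\mu F$ is nonexpansive, (2) has a unique solution $x_n$, and
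$$\|x_n-x^*\|\le\|x_{n-1}-x^*\|+c_n\lambda_n\mu\|Fx^*\|,\quad\forall x^*\in Z.$$
Thus the iterates are bounded. Furthermore,
$$x_n=U_n\big(S_{r_n}x_{n-1}-c_n\lambda_n\mu F(T_{i_n}x_n)\big).$$
So the perturbed and unperturbed runs from the same point $x_m$ differ at all later times by at most $\kappa\sum_{n>m}\lambda_n$. Here $\kappa$ is deterministic, independent of $m$, and uniform for $x_m$ in a bounded set.

Consequently, the late tails of a run of either scheme are uniformly approximated by runs of the other. If the latter converge strongly to points of $Z$, so does the former. In the random case we use here that $x_m$ is independent of the later parameters. □

We now determine how $G$ can look. The next two propositions share one construction. As in [7, 9], a trajectory is carried ever more slowly along an orthonormal sequence. We insert into each stage a gate that is opened or closed by the weights.

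Fix a partition $\mathcal P$ of $[0,\infty)$ into consecutive bounded intervals whose lengths tend to infinity. Call a schedule *simple* if it is constant on each of these intervals and takes finitely many values, all in $\Delta$.

For a simple schedule, every relatively compact solution converges to a point of $Z$. Indeed, (7) gives a sequence of times along which all $B_iu$ tend to zero. The solution therefore has a cluster point in $Z$, and Lemma 1.1 applies.

*Links.* For $\beta\ge0$, let $\Theta_\beta$ be the self-mapping of the quadrant $\mathbb R_+^2$ that keeps the modulus and replaces the polar angle $\varphi$ by $\min\{\varphi+\beta,\pi/2\}$. It is nonexpansive. With $P_+$ the projection onto the quadrant, the *link* $R_\beta=I-\Theta_\beta P_+$ therefore satisfies (3). It has the properties
$$\begin{gathered}R_0(\xi,\eta)=(\min\{\xi,0\},\min\{\eta,0\}),\qquad\|R_\beta z-R_0z\|\le\beta\|z\|,\\ R_\beta(0,\eta)=0\quad(\eta\ge0),\qquad\lim_{\beta\downarrow0}\beta^{-1}R_\beta(\xi,\eta)=(\eta,-\xi)\quad(\xi,\eta>0).\end{gathered}\tag{9}$$

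*Data.* Each proposition will specify numbers $b_1,b_2,b_3\in[0,2]$ and, for every $k\ge1$:

- finite-dimensional Hilbert spaces $Y_k,V_k$ and orthonormal vectors $e_k,\tilde e_k\in Y_k$;
- linear maps $M_{k,i}:Y_k\to V_k$, $0\le i\le N$;
- a smooth curve $\gamma_k:[0,\pi/2]\to[0,1]^4$ whose components are positive on $(0,\pi/2)$.

Let $H=\bigoplus_k(\mathbb R\oplus Y_k\oplus V_k)$, with points $z=(p_k,y_k,h_k)_k$. Put $q_k=\langle y_k,e_k\rangle$ and $\tilde q_k=\langle y_k,\tilde e_k\rangle$. Let $R^{(k)}$ be the sum of the links $R_{b_1\beta_k},R_{b_2\beta_k},R_{b_3\beta_k}$, acting respectively on the coordinate pairs
$$(p_k,q_k),\qquad(q_k,\tilde q_k),\qquad(\tilde q_k,p_{k+1}).$$
Put $R=\sum_kR^{(k)}$. We regard $\gamma_k$ as a curve in the coordinates $(p_k,q_k,\tilde q_k,p_{k+1})$, and define
$$J(\xi_1,\xi_2,\xi_3,\xi_4)=(b_1\xi_2,\ b_2\xi_3-b_1\xi_1,\ b_3\xi_4-b_2\xi_2,\ -b_3\xi_3).$$

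*Constants.* Put $m_k=2^k\max\{1,\max_i\|M_{k,i}\|^2\}$. Choose endpoints $\sigma_1<\sigma_2<\cdots$ of $\mathcal P$ such that all intervals beyond $\sigma_k$ have length at least $2^km_k$. Then choose $\beta_1,\beta_2,\ldots>0$ successively so small that
$$\begin{gathered}\beta_k\le m_k^{-2},\qquad\beta_k\sigma_{k+1}\le2^{-k},\qquad\beta_{k+1}\le2^{-k}\beta_k,\\ \int_0^{\pi/2}\big\|\beta_k^{-1}R^{(k)}\gamma_k-J\gamma_k\big\|\,d\varphi\le2^{-k}.\end{gathered}\tag{10}$$
The last condition can be met by (9) and dominated convergence. Set $\theta_k=(\beta_k/m_k)^{1/2}$, so that $m_k\theta_k\le1$.

*Mappings.* Define $A_i=R+D_i$, where the linear map $D_i$ annihilates the coordinates $p_k$ and acts on $Y_k\oplus V_k$ by
$$D_i(y,h)=\big(2^{-k}\beta_ky+\theta_kM_{k,i}^*h,\ \ h/m_k-\theta_kM_{k,i}y\big).$$
Then
$$\langle D_iz,z\rangle=\sum_k\big(2^{-k}\beta_k\|y_k\|^2+\|h_k\|^2/m_k\big).\tag{11}$$
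Since $\theta_k^2\|M_{k,i}\|^2\le2^{-k}\beta_k\le1/m_k\le1$, we have $\|D_iz\|^2\le4\langle D_iz,z\rangle$. Alternate links act on disjoint pairs of coordinates, so $R$ is a sum of two mappings satisfying (3). The Cauchy–Schwarz inequality now gives
$$\|A_iz-A_iz'\|^2\le8\langle A_iz-A_iz',z-z'\rangle.$$
Thus $T_i=I-A_i/4$ is nonexpansive and fixes $0$. The factor $4$ only changes the unit of time and can be absorbed by rescaling $\mathcal P$ in advance. We therefore work with the flow $\dot z=-A_{w(t)}z$.

*A test for nonconvergence.* Put $\tau_1=\sigma_1$ and $\tau_{k+1}=\tau_k+\pi/(2\beta_k)$. By (10), $\tau_k\ge\sigma_k$. A *test curve* on $[\tau_k,\tau_{k+1}]$ is an absolutely continuous curve $z$ such that
$$(p_k,q_k,\tilde q_k,p_{k+1})=\gamma_k\big(\beta_k(t-\tau_k)\big)$$
and all components other than $p_k,y_k,h_k,p_{k+1}$ vanish.

Along a test curve, the link preceding $R^{(k)}$ vanishes and the link following it has norm at most $2\beta_{k+1}$. Hence, by (10),
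$$\int_{\tau_k}^{\tau_{k+1}}\|Rz-\beta_kJ\gamma_k\|\,dt=O(2^{-k}).\tag{12}$$

Let $f_k$ be the unit vector of the coordinate $p_k$. Suppose that for each $k$ there is a test curve with
$$\|z(\tau_k)-f_k\|+\|z(\tau_{k+1})-f_{k+1}\|+\int_{\tau_k}^{\tau_{k+1}}\|\dot z+A_{w(t)}z\|\,dt=O(2^{-k}).\tag{13}$$
By monotonicity, the distance between $z$ and an exact solution grows by at most the integral in (13). So the solution with $u(\tau_j)=f_j$ satisfies $\|u(\tau_k)-f_k\|=O(2^{-j})$ for all $k\ge j$. For large $j$ it does not converge strongly.

**Proposition 2.1** *Let $K\subset\Delta$ be nonempty and compact. There are nonexpansive self-mappings $T_0,\dots,T_N$ of a separable Hilbert space, all fixing $0$, such that:*

(i) *the flow is not strongly convergent for any constant schedule $w\in K$;*

(ii) *the flow is strongly convergent for every simple schedule with values outside $K$.*

*Proof* Take $(b_1,b_2,b_3)=(\sqrt3,2,\sqrt3)$, the coefficients of the perfect transfer chain in [21]. For every $k$, let
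$$\gamma_k(\varphi)=\big(\cos^3\varphi,\ \sqrt3\cos^2\varphi\sin\varphi,\ \sqrt3\cos\varphi\sin^2\varphi,\ \sin^3\varphi\big).$$
Differentiation shows that $\gamma_k'+J\gamma_k=0$. With $Y,V,e,M_i$ given by Lemma 1.4 for $\varepsilon=2^{-k}$, put
$$Y_k=Y\oplus Y,\quad V_k=V\oplus V,\quad e_k=(e,0),\quad\tilde e_k=(0,e),\quad M_{k,i}=M_i\oplus M_i.$$

(i) Take $\chi$ from Lemma 1.4(i), and use the test curve with
$$y_k=(q_k\chi,\tilde q_k\chi),\qquad h_k=m_k\theta_kM_{k,w}y_k.$$
It runs from $f_k$ to $f_{k+1}$. Apart from the error (12), the $Y_k$-component of $\dot z+A_wz$ is
$$\big(\dot q_k(\chi-e),\ \dot{\tilde q}_k(\chi-e)\big)+2^{-k}\beta_ky_k+\beta_kM_{k,w}^*M_{k,w}y_k,$$
the $V_k$-component is $m_k\theta_kM_{k,w}\dot y_k$, and the other components vanish. Each of these terms has norm $O(2^{-k}\beta_k)$. Thus (13) holds.

(ii) Let $z$ be a solution on $[t_*,\infty)$. Its norm is nonincreasing. By (7), $\dot z$ is square integrable, and by (11), $\frac12\frac d{dt}\|z\|^2\le-\sum_k\|h_k\|^2/m_k$. Hence the numbers
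$$\delta_k=\int_{t_*}^\infty\big(\|h_k\|^2/m_k+\|\dot y_k\|^2\big)\,dt$$
are summable.

Take $k$ so large that $\sigma_k\ge t_*$ and all values of the schedule have distance at least $2^{-k}$ from $K$. Cut $[\sigma_k,\infty)$ into intervals $\mathcal I$, of lengths between $m_k$ and $2m_k$, on which the schedule is constant. On each of them,
$$\dot h_k+h_k/m_k=\theta_kM_{k,w}y_k.$$

Let $\psi$ be the symmetric tent function on $\mathcal I$ with integral one, so that $|\psi|\le2/m_k$ and $|\dot\psi|\le4/m_k^2$. Put $\bar y=\int_{\mathcal I}\psi y_k$. Integration by parts and Lemma 1.4(ii) give
$$\theta_k\|\bar y\|\le\Big\|\int_{\mathcal I}(\psi/m_k-\dot\psi)h_k\Big\|\le\frac6{m_k^2}\int_{\mathcal I}\|h_k\|.$$
Also $\|y_k-\bar y\|^2\le2m_k\int_{\mathcal I}\|\dot y_k\|^2$ on $\mathcal I$. Since $\beta_k=m_k\theta_k^2\le m_k^{-2}$, it follows that
$$\beta_k\int_{\mathcal I}\|y_k\|^2\le288\int_{\mathcal I}\frac{\|h_k\|^2}{m_k}+8\int_{\mathcal I}\|\dot y_k\|^2.$$
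Summing over the intervals and using $\beta_k\sigma_k\le2^{-k}$, we obtain
$$\beta_k\int_{t_*}^\infty\|y_k\|^2\le2^{-k}\|z(t_*)\|^2+288\,\delta_k\longrightarrow0.\tag{14}$$

Let $\Pi_k$ be the orthogonal projection onto the second copies of $Y$ and $V$ in the $k$th summand, together with all later summands. Only the link on $(q_k,\tilde q_k)$ couples the range of $\Pi_k$ to its kernel. Every other term of $A_{w(t)}$ acts within one of these subspaces, is monotone, and vanishes at zero. By (9),
$$\frac d{dt}\|\Pi_kz\|^2\le4\beta_k\|y_k\|^2.$$
Therefore (14) yields $\sup_t\|\Pi_kz(t)\|\to0$ as $k\to\infty$. Since $I-\Pi_k$ has finite rank, the solution is relatively compact, and so it converges to a point of $Z$. □

**Proposition 2.2** *Let $w^+\ne w^-$ be points of $\Delta$ with midpoint $\bar w$. There are nonexpansive self-mappings $T_0,\dots,T_N$ of a separable Hilbert space, all fixing $0$, such that:*

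(i) *the flow is strongly convergent for the constant schedule $\bar w$;*

(ii) *the flow is not strongly convergent for any simple schedule with values in $\{w^+,w^-\}$.*

*Proof* Choose $d\in\mathbb R^{N+1}$ with $d\cdot w^\pm=\pm1$, so that $d\cdot\bar w=0$. Take $(b_1,b_2,b_3)=(2,0,2)$, $Y_k=\mathbb R^2$ with its standard basis, and $V_k=\mathbb R$. Put
$$M_{k,i}(q,\tilde q)=2^kd_i(q-\tilde q),$$
$$\gamma_k(\varphi)=\big(\cos^2\varphi,\ \sin\varphi\cos\varphi+4^{-k},\ \sin\varphi\cos\varphi,\ \sin^2\varphi\big).$$

(i) We have $M_{k,\bar w}=0$, and the middle links act coordinatewise. Thus $A_{\bar w}$ is a direct sum of finite-dimensional monotone operators vanishing at zero. The norm of each block of a solution is nonincreasing. Every solution is therefore relatively compact and converges to a point of $Z$.

(ii) Put $\omega(t)=d\cdot w(t)\in\{-1,1\}$. Use the test curve with $h_k=2^{-k}m_k\theta_kg$, where
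$$m_k\dot g+g=\omega,\qquad g(\tau_k)=0.$$
Since $|g|\le1$, the endpoint terms in (13) are $O(2^{-k})$. The $V_k$-component of $\dot z+A_{w(t)}z$ vanishes. Moreover,
$$\gamma_k'+J\gamma_k=(2\cdot4^{-k},-1,1,0),\qquad\theta_kM_{k,w(t)}^*h_k=\beta_k\,\omega g\,(1,-1).$$
By (12), the integral in (13) is at most $O(2^{-k})+\sqrt2\,\beta_k\int_{\tau_k}^{\tau_{k+1}}|g-\omega|$.

Each interval of $\mathcal P$ contributes at most $2m_k$ to the last integral. Since $\tau_k\ge\sigma_k$, at most $2+\pi/(2^{k+1}m_k\beta_k)$ intervals are involved. Hence
$$\beta_k\int_{\tau_k}^{\tau_{k+1}}|g-\omega|\le4m_k\beta_k+\pi2^{-k}=O(2^{-k}),$$
and (13) holds. □

**Remark 2.1** Every family $T_0,\dots,T_N$ with a common fixed point and $N\ge1$ gives a problem, by taking $C=H$ and $\Phi(x,y)=\langle x-T_0x,y-x\rangle$. Conditions (A1)–(A4) hold, and $EP(\Phi)=\operatorname{Fix}T_0$. Here $S_r=(I+rB_0)^{-1}$ is a step for $T_0$ with $s=c=r$.

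The unperturbed scheme (2) is thus a process, with the same schedule, both for the given family and for $2S_{1/2}-I,T_1,\dots,T_N$. Every $w\in\Delta$ is the profile of some periodic scheme. By Theorem 2.1, the family and the problem have the same convergence set.

**Theorem 2.3** *Let $N\ge1$. A subset of $\Delta$ is the convergence set of a problem in a separable Hilbert space if and only if it is a $G_\delta$ set. If nonseparable spaces are allowed, every subset of $\Delta$ occurs.*

*Proof* Let $\{z_j\}$ be dense in $H$. By Lemma 1.1 and nonexpansiveness,
$$G=\bigcap_{j,l\ge1}\ \bigcup_{n\ge1}\Big\{w\in\Delta:\ d\Big(\big(\tfrac12(I+T_w)\big)^nz_j,\ Z\Big)<\frac1l\Big\}.$$
The sets in braces are open, so $G$ is a $G_\delta$ set.

Conversely, let $E\subset\Delta$ be a $G_\delta$ set. If $E=\Delta$, take identity mappings. Otherwise write $\Delta\setminus E$ as a countable union of nonempty compact sets $K_j$. Constant schedules in $\Delta$ are simple. So Proposition 2.1 and Theorem 2.1 give a family on a separable space $H_j$ whose convergence set is $\Delta\setminus K_j$.

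Take the direct sum of these families. Iteration acts componentwise and does not increase the norm of any component. By dominated convergence, an orbit converges strongly if and only if all its components do. The convergence set of the sum is therefore $\bigcap_j(\Delta\setminus K_j)=E$. Remark 2.1 turns this family into a problem.

For an arbitrary set $E$, use the same argument with one summand for each singleton in $\Delta\setminus E$. □

**Theorem 2.4** *Let $N\ge1$, $\alpha\in(0,1)$, $0<\varepsilon<r$ and $1\le L_n\to\infty$. Consider (2) in cyclic order with $\alpha_n=\alpha$. There is a two-valued sequence $\{r_n\}\subset[r-\varepsilon,r+\varepsilon]$ with*
$$\Big|\sum_{k=1}^n(r_k-r)\Big|\le L_n,\quad\forall n\ge1,$$
*for which both of the following hold.*

(i) *For some problem in a separable space, (2) is strongly convergent with the constant parameter $r$, but not with $\{r_n\}$.*

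(ii) *For another such problem, (2) is strongly convergent with $\{r_n\}$, but not with the constant parameter $r$.*

*Proof* Put $c=(1-\alpha)/\alpha$ and
$$w[\rho]=\frac1{\rho+c}\Big(\rho,\frac cN,\dots,\frac cN\Big),\quad\rho>0.$$
This is an affine function of $1/(\rho+c)$. So we can choose $r^-<r<r^+$, within $\min\{\varepsilon,\frac12\}$ of $r$, such that $w[r]$ is the midpoint of $w[r^-]$ and $w[r^+]$.

After decreasing $L_n$, we may assume that it is nondecreasing and at most $\sqrt n$. Write $\Sigma_n=\sum_{k\le n}(r_k-r)$. Use the value $r^+$ until $\Sigma_n\ge L_n/2$, then the value $r^-$ until $\Sigma_n\le0$, and repeat. Then $|\Sigma_n|\le L_n$. Each run is finite, and the lengths of the runs tend to infinity.

Let $w(t)$ equal $w[r_n]$ on the $n$th of consecutive intervals of lengths $r_n+c$. The runs define a partition $\mathcal P$ for which this schedule is simple, and hence regular. Its integral over the first $n$ intervals differs from $W_n$ by at most $c$ in each coordinate. It is therefore close to the schedule of (2).

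By Theorem 2.1, Remark 2.1 and the perturbation argument in Theorem 2.2, the scheme with $\{r_n\}$ is strongly convergent exactly when the flow of $w(t)$ is. Likewise, the scheme with constant $r$ corresponds to the flow of $w[r]$. Now (i) follows from Proposition 2.2 with $w^\pm=w[r^\pm]$, and (ii) from Proposition 2.1 with $K=\{w[r]\}$. □

By contrast, Theorem 2.2 shows that independent random parameters $r_n\in[r-\varepsilon,r+\varepsilon]$ of mean $r$ are equivalent to the constant $r$ for each fixed problem. This holds even though their centered partial sums may be of order $\sqrt n$.

We close with some consequences of these theorems.

**Corollary 2.1** *Fix $N\ge1$ and $r>0$, and consider (2) in cyclic order with $r_n=r$ and $\alpha_n=\alpha$. For problems in separable Hilbert spaces, the sets*
$$\{\alpha\in(0,1):\ \text{(2) is strongly convergent}\}$$
*are exactly the $G_\delta$ subsets of $(0,1)$. In particular, the set of irrational $\alpha$ occurs, and the set of rational $\alpha$ does not.*

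*Proof* The profile is proportional to $(r,\frac{1-\alpha}{N\alpha},\dots,\frac{1-\alpha}{N\alpha})$. This defines a homeomorphism of $(0,1)$ onto a relatively closed subset of $\Delta$. Apply Theorems 2.2 and 2.3. By Baire's theorem, the rationals do not form a $G_\delta$ set. □

**Corollary 2.2** *Let $J_0,\dots,J_N:H\to H$ be firmly nonexpansive with a common fixed point. The following are equivalent.*

(i) *$(J_N\cdots J_0)^nx$ converges strongly for every $x$.*

(ii) *$\big(\frac1{N+1}\sum_iJ_i\big)^nx$ converges strongly for every $x$.*

(iii) *For every $x$, the products $J_{i_n}\cdots J_{i_1}x$ with independent uniformly distributed indices almost surely converge strongly to a common fixed point.*

*Hence (i) does not depend on the order of the factors. It can depend on their multiplicities: for every set $E$ of positive rationals, there are two such mappings on a separable space for which $(J_0^kJ_1^l)^nx$ converges strongly for every $x$ exactly when $k/l\in E$, where $k,l\ge1$.*

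*Proof* Each $J_i$ is a step for $T_i=2J_i-I$ with $c=\frac12$ and $s=0$. By (6), a fixed point of a product containing every $J_i$ is a common fixed point. Theorem 2.1 gives the equivalence.

For the last assertion, apply Theorem 2.3 with $N=1$ to the complement of the countable set $\{(k,l)/(k+l):k/l\notin E\}$, and put $J_i=\frac12(I+T_i)$. □

**Corollary 2.3** *Let $T:H\to H$ be nonexpansive with a fixed point. Consider all iterations of the forms*
$$x_n=(1-c_n)x_{n-1}+c_nTx_{n-1},\qquad c_n>0,\quad\sup c_n<1,\quad\sum c_n=\infty,$$
$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)Tx_n,\qquad\alpha_n<1,\quad\inf\alpha_n>0,\quad\sum(1-\alpha_n)=\infty.$$
*If one of them converges strongly to a fixed point from every $x_0$, then all of them do.*

*Proof* All are processes for the one-member family $\{T\}$, which has only one schedule. Apply Theorem 2.1(ii). □
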